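\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\T}{\mathrm{T}}
\newcommand{\se}{\sigma_{\varepsilon}}
\newcommand{\Sg}{\mathbf{\Sigma}_{\gamma}}
\newcommand{\Ab}{\mathbf{A}_{\bm{\beta}}}
\newcommand{\Mb}{\mathbf{M}_{\bm{\beta}}}
\newcommand{\Mo}{\mathbf{M}_{0}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
  \Large\textbf{A Short Proof of the Equivalence Theorem for
  $D$-Optimal Designs in Repeated Item Response Testing}
\end{center}
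\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Freise, Holling and Schwabe characterized the $D$-optimal designs for
  the mean response in growth curve models with repeated measures. We
  give an elementary proof of their equivalence theorem. An orthogonal
  projection yields an inequality between the information matrices of
  any two designs. Sufficiency follows from this inequality, and
  necessity follows from it with the two designs interchanged. The
  proof needs no concavity result, no derivatives and no subgradients.
  Time points without observations and singular covariance matrices of
  the random effects require no separate treatment.

  \medskip
  Keywords: $D$-optimal design; equivalence theorem; mixed effects
  model; orthogonal projection

  MSC classification: Primary: 62K05; Secondary: 62J05, 15A45
\end{abstract}

\section{Introduction}
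Scores in ability tests tend to rise when a test is taken repeatedly.
A study of this effect has to divide a given number of items among
several test sessions. \citet{FHS} model the scores by a growth curve
with correlated random effects, and their main result is an
equivalence theorem that decides whether a given division is
$D$-optimal. The setting differs from that of \citet{KW} because the
information matrix is not linear in the design. Moreover, its usual
expression contains the reciprocal numbers of items, although an
optimal design may leave some sessions empty. The original proof meets
the first difficulty with a concavity lemma and the second with
subdifferential calculus.

Our aim is to replace both by one matrix inequality that can be read
off from the definition of the information matrix.
Section~\ref{sec:model} recalls the model. In
Section~\ref{sec:designs} we state the inequality and the theorem, the
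latter in its full original form. Section~\ref{sec:discussion}
compares the argument with the earlier ones, including the closely
related work of \citet{PHM} on correlated observations. The Appendix
contains the complete proofs, which use only elementary linear algebra
and one passage to a limit.

\section{General Model Specifications}
\label{sec:model}
Each of $N$ independent subjects answers $I_j$ items at time point
$t_j$, $j=1,\ldots,J$, and the total $I=\sum_{j=1}^J I_j>0$ is fixed.
The score of subject $n$ on item $i$ at time $t_j$ is
\[
  Y_{nji}=\mu_j(\bm{\beta})+\gamma_{nj}+\varepsilon_{nji}.
\]
The mean response curve $\mu_1(\bm{\beta}),\ldots,\mu_J(\bm{\beta})$
depends on a $p$-dimensional parameter $\bm{\beta}$, and $\Ab$ denotes
its $J\times p$ Jacobian at a fixed nominal value. The errors are
independent $N(0,\se^2)$ variables with $\se^2>0$. The vector
$(\gamma_{n1},\ldots,\gamma_{nJ})^{\T}$ of random effects is centered
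normal and independent of the errors. Its covariance matrix $\Sg$ may
be any nonnegative definite matrix. We write $\bI_J$ for the identity
matrix, use symmetric nonnegative definite square roots, and order
symmetric matrices by nonnegative definiteness.

An (approximate) design is a vector $\xi=(I_1,\ldots,I_J)$ of
nonnegative real numbers with sum $I$. Its support consists of the $j$
with $I_j>0$. With $\Mo(\xi)=\diag(I_1,\ldots,I_J)$, the information
matrix per subject is defined, as in \citet{FHS}, by
\begin{equation}
  \label{eq:info}
  \Mb(\xi)=\Ab^{\T}\Mo(\xi)^{1/2}
  \left(\se^2\bI_J+\Mo(\xi)^{1/2}\,\Sg\,\Mo(\xi)^{1/2}\right)^{-1}
  \Mo(\xi)^{1/2}\Ab .
\end{equation}
For integer $I_j$ this is the Fisher information of one subject (see
also Section~\ref{sec:discussion}).

The parameter $\bm{\beta}$ is estimable under $\xi$ if the rows of
$\Ab$ belonging to the support of $\xi$ span $\mathbb{R}^p$. Since the
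inverse in~\eqref{eq:info} is positive definite, this holds exactly
when $\Mb(\xi)$ is positive definite. Clearly, estimability is
preserved when the support is enlarged.\footnote{\citet{FHS} word
estimability as follows: $\Ab$ has rank $p$ and lies in the span of
$\Mo(\xi)$. Read literally, this is more restrictive. It also implies
$\Mb(\xi)>0$ and is preserved when the support is enlarged. We use only
these two properties, so the proof is valid under either reading.}

\section{Optimal Designs}
\label{sec:designs}
A design is locally $D$-optimal if it maximizes
\[
  \Phi(\xi)=\log\det\Mb(\xi)
\]
among the designs under which $\bm{\beta}$ is estimable.

\subsection{An Upper Bound for the Information Matrix}
For every design $\xi$ put
\begin{equation}
  \label{eq:B}
  \bB(\xi)=\left(\se^2\bI_J+\Sg\Mo(\xi)\right)^{-1}\Ab .
\end{equation}
The inverse exists because $\Sg\Mo(\xi)$ has the same eigenvalues as
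the nonnegative definite matrix $\Mo(\xi)^{1/2}\,\Sg\,\Mo(\xi)^{1/2}$.

\begin{lemma}
  \label{lem:bound}
  Any two designs $\xi$ and $\eta$ satisfy
  \begin{equation}
    \label{eq:bound}
    \Mb(\eta)-\Mb(\xi)\le
    \se^2\,\bB(\xi)^{\T}\bigl(\Mo(\eta)-\Mo(\xi)\bigr)\bB(\xi).
  \end{equation}
\end{lemma}

The proof in the Appendix has a statistical interpretation.
By~\eqref{eq:B},
\[
  \Ab=\se^2\,\bB(\xi)+\Sg\Mo(\xi)\bB(\xi).
\]
This splits a change of the mean response into a shift of the errors
and a shift of the random effects. If errors and random effects could
be observed separately under $\eta$, the information would be affine
in $\eta$. Observing only their sums cannot give more information, and
the split is chosen so that nothing is lost when $\eta=\xi$.

The principle behind the lemma is classical. It underlies the extremal
property of the parallel sum of matrices \citep{AD} and the
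description of information matrices for parameter subsystems as minima
of linear functions (\citealp{Gaffke}; \citealp[Chapter~3]{Puk}). The
split is the one familiar from best linear unbiased prediction
\citep{Henderson}. No result from these sources is assumed below.

\subsection{Equivalence Theorem}
If $\bm{\beta}$ is estimable under $\xi$, let
$\psi_1(\xi),\ldots,\psi_J(\xi)$ be the diagonal entries of
$\bB(\xi)\Mb(\xi)^{-1}\bB(\xi)^{\T}$, that is, of
\begin{equation}
  \label{eq:psi}
  \left(\se^2\bI_J+\Sg\Mo(\xi)\right)^{-1}\Ab\,\Mb(\xi)^{-1}
  \Ab^{\T}\left(\se^2\bI_J+\Mo(\xi)\Sg\right)^{-1}.
\end{equation}

\begin{theorem}[\citealp{FHS}, Theorem~1]
  \label{thm:equivalence}
  A design $\xi^*=(I_1^*,\ldots,I_J^*)$ under which $\bm{\beta}$ is
  estimable is locally $D$-optimal if and only if
  \begin{equation}
    \label{eq:equivalence}
    \psi_j(\xi^*)\le\frac{1}{I}\sum_{\ell=1}^{J}I_\ell^*\,\psi_\ell(\xi^*),
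    \qquad j=1,\ldots,J.
  \end{equation}
  In that case \eqref{eq:equivalence} is an equality for every $j$ in
  the support of $\xi^*$.
\end{theorem}

Both directions are derived from Lemma~\ref{lem:bound} in the
Appendix. For sufficiency we take $\xi=\xi^*$. For necessity we take
$\eta=\xi^*$ and let $\xi$ approach $\xi^*$ along a line segment. The
latter device is borrowed from the theory of monotone operators
\citep{Minty}.

\section{Discussion}
\label{sec:discussion}
The proof of \citet{FHS} has three stages. Concavity of $\Phi$ is
quoted from a lemma of Schmelter for fully supported designs and is
extended by continuity. The directional derivative is then computed at
fully supported designs from a formula involving $\Mo(\xi)^{-1}$.
Finally, following a suggestion of Gaffke, the remaining designs are
treated by determining all subgradients and applying an optimality
condition \citep[Theorems~25.6 and~27.4]{Rock}. The related theorems
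of \citet{Prus} for random coefficient regression also rest on matrix
concavity and directional derivatives, and they assume non-singular
moment matrices.

The closest other work we know is the virtual noise approach of
\citet{PHM}. Their information matrix has the form~\eqref{eq:info}
with $I=1$, $\se^2=\kappa/n$ and $\Sg=\mathbf{C}-\kappa\bI_J$, where
$\mathbf{C}$ is a covariance matrix, $\kappa$ is a tuning constant,
and the weights are bounded by $1/n$. Their Theorem~2 is an
equivalence theorem that admits zero weights and, for the
$D$-criterion, involves the same functions $\psi_j$. They have a
formula for the information matrix that can be differentiated at zero
weights \citep[see][Section~4.1]{HMP}, so subgradients can already be
avoided along that route. It still requires a concavity theorem, the
identification of that formula with the information matrix, and the
computation of a gradient. The tangent
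inequality~\eqref{eq:tangent} below is known there as a consequence of
these steps \citep[Section~4.2]{HMP}. The equivalent relaxation of
\citet{Liu} is based on the matrix inversion lemma and needs $\Sg$ to
be non-singular.

The simplification here is that the tangent inequality is obtained
first, directly from definition~\eqref{eq:info}, and that it alone
gives both directions of the theorem. Concavity and differentiation
then drop out altogether.

The two auxiliary lemmas that \citet{FHS} use become by-products. For
concavity (their Lemma~2), apply~\eqref{eq:tangent} at
$\xi=(1-\alpha)\eta_0+\alpha\eta_1$ to $\eta=\eta_0$ and $\eta=\eta_1$
and take the weighted average; the right hand sides cancel. For the
form of the Fisher information (their Lemma~1), note that the equality
case of~\eqref{eq:projection} holds for any $m\times J$ matrix $\bH$
with $\bH^{\T}\bH=\Mo(\xi)$, once $\bI_J$ is replaced by $\bI_m$ in
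$\bX$. Hence
$\Ab^{\T}\bH^{\T}(\se^2\bI_m+\bH\Sg\bH^{\T})^{-1}\bH\Ab$ is the same
for all such $\bH$. The choice $\bH=\Mo(\xi)^{1/2}$
gives~\eqref{eq:info}. For integer $I_j$, the $I\times J$ incidence
matrix $\bH=\bF$ of items and time points gives the Fisher
information.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:bound}}
Write $\bB=\bB(\xi)$, $\bD=\Mo(\xi)$ and $\bH=\Mo(\eta)^{1/2}$, and
form the $J\times 2J$ and $2J\times p$ matrices
\[
  \bX=\begin{pmatrix}\se\bI_J & \bH\Sg^{1/2}\end{pmatrix},
  \qquad
  \bZ=\begin{pmatrix}\se\bH\bB\\ \Sg^{1/2}\bD\bB\end{pmatrix}.
\]
Then $\bX\bX^{\T}=\se^2\bI_J+\bH\Sg\bH$ and, by~\eqref{eq:B},
$\bX\bZ=\bH(\se^2\bI_J+\Sg\bD)\bB=\bH\Ab$. The matrix
$\bP=\bX^{\T}(\bX\bX^{\T})^{-1}\bX$ is an orthogonal projection, so
$\bP\le\bI_{2J}$. Definition~\eqref{eq:info} therefore gives
\begin{equation}
  \label{eq:projection}
  \Mb(\eta)=\bZ^{\T}\bP\bZ\le\bZ^{\T}\bZ
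  =\se^2\,\bB^{\T}\Mo(\eta)\bB+\bB^{\T}\bD\Sg\bD\bB .
\end{equation}
For $\eta=\xi$ we have $\bD=\bH^2$ and thus $\bZ=\bX^{\T}\bH\bB$. Then
$\bP\bZ=\bZ$, and~\eqref{eq:projection} is an equality. Subtracting
this equality from~\eqref{eq:projection} cancels the last term, which
does not depend on $\eta$, and leaves~\eqref{eq:bound}. \qed

\subsection*{Proof of Theorem~\ref{thm:equivalence}}
Let $\bm{\beta}$ be estimable under $\xi=(I_1,\ldots,I_J)$ and under
$\eta=(I_1',\ldots,I_J')$. The eigenvalues of
$\Mb(\xi)^{-1}\Mb(\eta)$ are positive. We sum
$\log\lambda\le\lambda-1$ over them and then use
Lemma~\ref{lem:bound}, recalling that the product of two nonnegative
definite matrices has nonnegative trace:
\begin{align}
  \Phi(\eta)-\Phi(\xi)
  &\le\trace\Bigl(\Mb(\xi)^{-1}\bigl(\Mb(\eta)-\Mb(\xi)\bigr)\Bigr)
  \nonumber\\
  &\le\se^2\trace\Bigl(\bB(\xi)\Mb(\xi)^{-1}\bB(\xi)^{\T}
    \bigl(\Mo(\eta)-\Mo(\xi)\bigr)\Bigr)
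  \nonumber\\
  &=\se^2\sum_{\ell=1}^{J}(I_\ell'-I_\ell)\,\psi_\ell(\xi).
  \label{eq:tangent}
\end{align}
Denote the right hand side of~\eqref{eq:equivalence} by $\bar\psi$.

\emph{Sufficiency.} If~\eqref{eq:equivalence} holds, then
$\sum_\ell I_\ell'\psi_\ell(\xi^*)\le I\bar\psi
=\sum_\ell I_\ell^*\psi_\ell(\xi^*)$. So~\eqref{eq:tangent} with
$\xi=\xi^*$ gives $\Phi(\eta)\le\Phi(\xi^*)$ for every competing
design $\eta$.

\emph{Necessity.} Let $\xi^*$ be locally $D$-optimal, fix $j$, and let
$\delta_j$ be the design with all $I$ items at $t_j$. For $0<\alpha<1$
the support of $\xi_\alpha=(1-\alpha)\xi^*+\alpha\delta_j$ contains
that of $\xi^*$, so $\bm{\beta}$ is estimable under $\xi_\alpha$. As
$\xi^*-\xi_\alpha=\alpha(\xi^*-\delta_j)$,
inequality~\eqref{eq:tangent} with $\xi=\xi_\alpha$ and $\eta=\xi^*$
gives
\[
  0\le\Phi(\xi^*)-\Phi(\xi_\alpha)
  \le\alpha\,\se^2\left(\sum_{\ell=1}^{J}I_\ell^*\,\psi_\ell(\xi_\alpha)
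  -I\,\psi_j(\xi_\alpha)\right).
\]
Each $\psi_\ell$ is continuous at $\xi^*$, because all matrices
inverted in~\eqref{eq:info} and~\eqref{eq:psi} are continuous in the
design and non-singular at $\xi^*$. Dividing by $\alpha\se^2I$ and
letting $\alpha\to0$ yields~\eqref{eq:equivalence}.

\emph{Equality on the support.} Under~\eqref{eq:equivalence} the
numbers $I_j^*\bigl(\bar\psi-\psi_j(\xi^*)\bigr)$ are nonnegative, and
they sum to zero by the definition of $\bar\psi$. Hence
$\psi_j(\xi^*)=\bar\psi$ whenever $I_j^*>0$. \qed

\begin{thebibliography}{99}

\bibitem[Anderson and Duffin(1969)]{AD}
Anderson, W.~N. and Duffin, R.~J. (1969). Series and parallel addition
of matrices. \emph{Journal of Mathematical Analysis and Applications}
26, 576--594.

\bibitem[Freise, Holling and Schwabe(2022)]{FHS}
Freise, F., Holling, H. and Schwabe, R. (2022). Optimal design for
estimating the mean ability over time in repeated item response
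testing. arXiv:2203.14318.

\bibitem[Gaffke(1987)]{Gaffke}
Gaffke, N. (1987). Further characterizations of design optimality and
admissibility for partial parameter estimation in linear regression.
\emph{Annals of Statistics} 15, 942--957.

\bibitem[Hainy, M\"uller and P\'azman(2025)]{HMP}
Hainy, M., M\"uller, W.~G. and P\'azman, A. (2025). Practical aspects
of the virtual noise convex optimum design approach for correlated
responses. arXiv:2504.17651.

\bibitem[Henderson(1975)]{Henderson}
Henderson, C.~R. (1975). Best linear unbiased estimation and
prediction under a selection model. \emph{Biometrics} 31, 423--447.

\bibitem[Kiefer and Wolfowitz(1960)]{KW}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum
problems. \emph{Canadian Journal of Mathematics} 12, 363--366.

\bibitem[Liu et~al.(2016)]{Liu}
Liu, S., Chepuri, S.~P., Fardad, M., Masazade, E., Leus, G. and
Varshney, P.~K. (2016). Sensor selection for estimation with
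correlated measurement noise. \emph{IEEE Transactions on Signal
Processing} 64, 3509--3522.

\bibitem[Minty(1962)]{Minty}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal} 29, 341--346.

\bibitem[P\'azman, Hainy and M\"uller(2022)]{PHM}
P\'azman, A., Hainy, M. and M\"uller, W.~G. (2022). A convex approach
to optimum design of experiments with correlated observations.
\emph{Electronic Journal of Statistics} 16, 5659--5691. Theorem
numbers refer to arXiv:2103.02989.

\bibitem[Prus(2020)]{Prus}
Prus, M. (2020). Equivalence theorems for compound design problems
with application in mixed models. arXiv:2007.14971.

\bibitem[Pukelsheim(1993)]{Puk}
Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley,
New York.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton
University Press, Princeton.

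\end{thebibliography}
\end{document}
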